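# The Limits of Implicit Regularization in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterized networks are commonly believed to generalize because the optimizer keeps some complexity measure small. We examine this explanation for two-layer ReLU networks trained to convergence by gradient flow on the logistic loss, from a small random initialization. We show that it fails in two directions, however wide the network is. First, there are problems that gradient flow learns exactly from a constant number of examples, and on which no measure of the weights and margins accounts for its success. Until the sample size is linear in the dimension, some network that is no more complex, and has a far larger margin, predicts at chance level. Second, there is a problem labeled by four hidden units of constant norm that norm minimization learns from a constant number of examples, while gradient flow needs linearly many.

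# 1 Introduction

A neural network with more parameters than training examples can fit the data in many ways, and most of the burden of choosing among them falls on the optimization algorithm. Neyshabur [1] proposed to understand this choice as *implicit regularization*. The proposal has two parts. The general part is that trained networks generalize because they have low complexity under some measure, which remains to be identified. The specific part is that the measure is a norm, so that a wide enough network learns any target with a representation of small norm.

For classification there is substantial support for both parts. Gradient descent on a linear predictor finds the minimum-norm separator [2]. On a ReLU network, gradient flow converges to a KKT point of the corresponding norm minimization problem [3, 4]. With infinitely many smooth units, and under convergence assumptions, it finds the global minimum [5]. A KKT point need not be optimal [12], but this leaves two questions open. When gradient flow generalizes, is there always some complexity measure that accounts for it, at least approximately? And does a wide enough ReLU network come close enough to the minimum norm to inherit its sample complexity?

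The goal of this paper is to show that the answer to both questions is no.

## 1.1 Main Contributions

1. *Generalization that no complexity measure explains (Section 3).* We construct problems of dimension $n+O(1)$ on which gradient flow reaches zero test error from $O(1)$ examples. Norm minimization needs $\Omega(n)$ examples. So does any explanation based on a complexity measure, which may be an arbitrary function of the weights, may reward large margins, and may inspect all but an $\epsilon$ fraction of the training set.

2. *Low norm that gradient flow does not find (Section 4).* We construct a problem that norm minimization learns from $O(1)$ examples, and on which gradient flow drives the training loss to zero but needs $\Omega(n)$ examples to beat chance by a constant.

Both results hold at every width above a threshold, and the admissible initialization scale does not depend on the width.

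**Related Works.** For the square loss, Razin and Cohen [6] show that no norm describes matrix factorization. Vardi and Shamir [7] show that no function of the weights is exactly minimized for a single ReLU unit. In their example the Euclidean norm is still minimized within a factor of two, which suffices for generalization, and they suggest approximate and data-dependent regularizers as the way forward. Dauber et al. [8] rule out explanations by implicit regularization for specially designed stochastic convex objectives. Our notion of a competitor follows theirs.

Other works show that generalization *bounds* can be vacuous [9, 10, 11]. That can happen to a learner that does minimize a norm, whereas the conclusion of our first theorem cannot.

Closest to our second theorem, Lyu et al. [13] add a few examples to a data set so that a leaky ReLU network converges to a linear classifier of suboptimal margin. In regression, wide ReLU networks can remain linear on the data and fail to fit it [14, 15]. We obtain an unbounded gap in sample complexity for networks that do fit the data.

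Our proofs use the early alignment of units [16], its steering by large examples [13], and the persistence of activation patterns under sign conditions on inner products [17].

# 2 Preliminaries

## 2.1 Networks and Gradient Flow

The training set consists of $m$ independent examples $(x_i,y_i)$ from a distribution $\mathcal D$. In our distributions each input $x$ has a fixed label $y_x\in\{\pm1\}$. A network of width $H$ with weights $\theta=(a_j,w_j)_{j\le H}$ computes
$$f_\theta(x)=\sum_{j=1}^H a_j[\langle w_j,x\rangle]_+ .$$
Its test error is $L(\theta)=\mathbb P[yf_\theta(x)\le0]$. Its *margins* are the numbers $y_if_\theta(x_i)$, and $\gamma(\theta)$ is the smallest of them. Its norm is $\nu(\theta)=\sum_j|a_j|\|w_j\|$, which is the least value of the weight decay penalty $\frac12\|\theta\|^2$ over rescalings of the units. A *minimum-norm network* minimizes $\nu$ subject to $\gamma\ge1$.

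We initialize all weights independently, with $a_j$ uniform on $\{\pm\alpha/\sqrt H\}$ and $w_j$ uniform on the sphere of radius $\delta/\sqrt H$, where $0<\delta\le\alpha\le1$. Our theorems require $\delta$ to be small and allow every such $\alpha$, including the balanced choice $\alpha=\delta$. Multiplying the inputs by $c^2$ is equivalent to multiplying the initial weights by $c$ and rescaling time. Hence the same separations hold for $\alpha=\delta=1$ once the inputs are shrunk.

Let $\ell(q)=\log(1+e^{-q})$ and $\mathcal L(\theta)=\frac1m\sum_i\ell(y_if_\theta(x_i))$. Gradient flow is a solution of $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. If there are several solutions, any measurable rule may choose among them. For almost every $t$,
$$\dot w_j=a_j\sum_x r_xy_x\sigma_{jx}\,x,\qquad \dot a_j=\sum_x r_xy_x[\langle w_j,x\rangle]_+,\qquad r_x=\frac{\hat p_x}{1+e^{y_xf_\theta(x)}}. \tag{1}$$
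The sums run over distinct training inputs and $\hat p_x$ is the frequency of $x$, so $\sum_xr_x\le1$. We have $\sigma_{jx}=1$ if $\langle w_j,x\rangle>0$ (the unit is *active* on $x$), $\sigma_{jx}=0$ if $\langle w_j,x\rangle<0$ (it is *inactive*), and $\sigma_{jx}\in[0,1]$ otherwise.

By (1), $a_j^2-\|w_j\|^2=(\alpha^2-\delta^2)/H$ at all times [18]. Thus $|a_j|\ge\|w_j\|$. If the inputs have norm at most $X$, then $|\dot a_j|\le X|a_j|$, so $a_j$ keeps its sign. We call this the sign of the unit.

The flow also satisfies $\dot{\mathcal L}=-\|\dot\theta\|^2$ almost everywhere [3, 19], and so $\|\theta(t)-\theta(0)\|^2\le t\mathcal L(\theta(0))$. The initial outputs on the sample will always lie in $[-1,1]$, which gives
$$\|\theta(t)\|^2\le4+4t. \tag{2}$$

## 2.2 Supporting Results

Let $t_1$ be the first time at which $m\mathcal L\le\ell(1)$. We use the following known theorem.

**Theorem 1** (Lyu and Li [3], Ji and Telgarsky [4]). *Suppose $t_1<\infty$. Then $\mathcal L\to0$, and $\ell^{-1}(m\mathcal L)/\|\theta\|^2$ is nondecreasing on $[t_1,\infty)$. The limit $\bar\theta=\lim_{t\to\infty}\theta(t)/\sqrt{\gamma(\theta(t))}$ exists, has $\gamma(\bar\theta)=1$, and satisfies*
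$$\bar w_j=\bar a_j\sum_x\lambda_xy_x\bar\sigma_{jx}\,x. \tag{3}$$
*Here $\bar\sigma_{jx}$ is a subgradient of the ReLU at $\langle\bar w_j,x\rangle$, and $\lambda_x\ge0$ vanishes unless $x$ has margin exactly $1$.*

In this case we say that gradient flow *converges* to $\bar\theta$. The next lemma controls the beginning of training. Write $\tau_j(t)=\int_0^t|a_j|$.

**Lemma 2.** *Let the training inputs have norm at most $X\ge1$, let $T\ge1$, and put $t_0=61X^2T\delta/\alpha$. There is $C=C(X,T)$ such that:*

*(a) On $[0,t_0]$, every $\|w_j\|\le C\delta/\sqrt H$, and $|f_\theta|\le C\delta$ on the sample.*

*(b) Suppose that, for some training input $x$, $\langle w_j,x\rangle$ is positive at time $0$ and has derivative at least $|a_j|/60$ on $[0,t_0]$. Then $\tau_j(t_0)\ge T\|w_j(0)\|$.*

*Proof.* Put $E=e^{Xt_0}\le e^{61X^3T}$. Both $|\dot a_j|$ and $\|\dot w_j\|$ are at most $X|a_j|$. Hence $|a_j|\le E\alpha/\sqrt H$ and $\|w_j\|\le(1+61X^3TE)\delta/\sqrt H$. So (a) holds for any $C\ge62X^4TE^2$.

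In (b) we have $|a_j|\ge\|w_j\|\ge\tau_j/(60X)$ and $|a_j|\ge|a_j(0)|-X\tau_j$. Together these give $|a_j|\ge|a_j(0)|/(61X^2)$. Now integrate up to $t_0$. ∎

We always take $\delta$ small enough that $C\delta<1$. The last lemma bounds the time needed to fit the data.

**Lemma 3.** *Let $t_0\le t\le t_1$ and $\kappa,\eta>0$. Suppose that each training input $x$ has a unit vector $v_x$ and a set of units $J_x$ with the following properties. For $j\in J_x$, $\langle w_j,v_x\rangle$ is positive at $t_0$ and has derivative at least $\kappa r_x|a_j|$ on $[t_0,t]$. Moreover, $\sum_{j\in J_x}\langle w_j(t_0),v_x\rangle^2\ge\eta$. Then*
$$t-t_0\le\frac{2m^2}{\kappa}\log\frac{4+4t}{\eta}.$$

*Proof.* Since $|a_j|\ge\langle w_j,v_x\rangle$, Grönwall's inequality and (2) give $\eta\exp(2\kappa\int_{t_0}^tr_x)\le4+4t$ for each $x$. Let $\ell_i$ be the loss of example $i$. Before $t_1$,
$$\sum_xr_x=\frac1m\sum_i(1-e^{-\ell_i})\ge\frac1m\big(1-e^{-\sum_i\ell_i}\big)\ge\frac1{4m}.$$
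Integrate this inequality and use the first bound for each of the at most $m$ inputs. ∎

# 3 Generalization without Capacity Control: Units That Never Merge

In the framework of [1, Chapter 3], a measure explains generalization through the class of networks that are no more complex than the trained one. Any such explanation applies equally to every member of that class that fits the data at least as well.

**Definition 1.** A *complexity measure* $\mu_S(\theta)$ is a measurable function of the weights $\theta$ and their vector of margins on the sample $S$, nonincreasing in each margin. It may also depend arbitrarily on the initialization, the training labels, and the Gram matrix of the training inputs. A *competitor* of $\bar\theta$ is a network $\theta'$ of the same width such that
$$\mu_S(\theta')\le\mu_S(\bar\theta)\qquad\text{and}\qquad y_if_{\theta'}(x_i)\ge y_if_{\bar\theta}(x_i)\quad\text{for all }i.$$

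This covers all group norms, path norms and spectral norms, with or without normalization by the margin. It also covers rank, distance from initialization and description length. No continuity or computability is required.

**Theorem 4.** *Fix $\epsilon\in(0,1/4)$ and $M\ge1$. There are $m_0$ and $H_0$, depending only on $\epsilon$ and $M$, with the following property. For every sufficiently large even $n$ there are $\delta_0>0$ and a finite family of distributions $\mathcal D_\omega$ in dimension $n+O_{\epsilon,M}(1)$ such that, whenever $H\ge H_0$, $\delta\le\delta_0$ and $m_0\le m\le\epsilon n/8$:*

*(i) For every $\omega$, with probability at least $1-\epsilon$, gradient flow converges and $L(\bar\theta)=0$, while every minimum-norm network outputs $0$ on a set of probability at least $1-2\epsilon$.*

*(ii) For every complexity measure there is $\omega$ such that, with probability at least $1-\epsilon$, gradient flow converges, $L(\bar\theta)=0$, and $\bar\theta$ has a competitor $\theta'$ with*
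$$\gamma(\theta')\ge M\gamma(\bar\theta)\qquad\text{and}\qquad L(\theta')\ge\tfrac12-\epsilon .$$

*All the distributions give mass $1-\epsilon$ to the same set of $n$ "common" inputs. Part (ii) remains true if the measure may also depend arbitrarily on the common examples in the sample.*

To interpret the theorem, compare it with linear prediction. There, under the Euclidean norm, the only competitor of the trained predictor is itself. The same is true of any learner that uniquely minimizes a regularizer of the weights subject to unit margins. Part (ii) therefore separates gradient flow from all such learners. The factor $M$ excludes approximate minimization as well: for any positive function of the weights, a chance-level predictor has a ratio of complexity to margin at least $M$ times smaller than the trained network.

At width $H_0$, counting parameters guarantees generalization from $O(n\log n)$ examples [1, Section 3.1]. On this family, no measure improves on that by more than a logarithmic factor.

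The last sentence of the theorem addresses sharpness. Let $\zeta$ be the maximum or the average of the training error over perturbations of $\theta$. Ignoring mistakes outside the common set changes $\zeta$ by at most the frequency of those examples, whose mean is $\epsilon$. Up to this additive amount, part (ii) applies to every measure of the form $\mu_S+\zeta$, including the PAC-Bayes combination of norm and expected sharpness in [1].

Some limit on data dependence is necessary, since an unrestricted measure could rerun the training [7]. We do not cover measures, such as the Hessian trace, on which a rare example can have unbounded influence.

**Proof sketch.** A few rare, nearly orthogonal examples carry information about all the labels. The cheapest way to fit them is with one unit per class, and in that unit the information cancels. Gradient flow instead assigns different units to different rare examples, which preserves the information. Keeping these units separate is so wasteful that the resulting network also fits the rare examples of other distributions in the family, with a large margin. The trained networks thus compete with one another, and no measure can rank each of them first.

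## 3.1 The Construction

Let $K=\lceil4/\epsilon\rceil$ and $N=\lceil4K/\epsilon\rceil$. Choose $k\ge2$ and orthonormal bases $(b^\phi_1,\dots,b^\phi_k)$ of $\mathbb R^k$, for $\phi=1,\dots,N$, such that
$$\sum_{c'=1}^k\big[\langle b_c^\phi,b_{c'}^{\phi'}\rangle\big]_+>M\qquad\text{for all }c\text{ and all }\phi\ne\phi'. \tag{4}$$
Independent random bases work when $k$ is large. Indeed, the sum is distributed as $\sum_i[g_i]_+/\|g\|$ for a standard Gaussian vector $g$. This exceeds $\sqrt k/4$ with probability $1-e^{-\Omega(k)}$, and there are at most $kN^2$ conditions.

The input space is $\mathbb R^k\oplus\mathbb R^k\oplus\mathbb R^n$, with one copy of $\mathbb R^k$ for each label. Let $e_1,\dots,e_n$ be the standard basis of the last summand. The family is indexed by $\omega=(\phi,s)$, where $s\in\{\pm1\}^n$ has $n/2$ entries of each sign. Write $b_{y,c}$ for $b^\phi_c$ placed in the copy belonging to the label $y$. For a small $\beta>0$, put
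$$R=\frac{\sqrt{n/2}}{\beta},\qquad \Lambda=\frac{64kR^2}{\epsilon\beta},\qquad \rho_1=2M,\qquad \rho_2=\dots=\rho_k=-\frac{2M+1/2}{k-1},$$
$$u_{y,c}=b_{y,c}-\beta\sum_{c'}b_{y,c'}+\frac{\rho_c}{R}\sum_{i:s_i=y}e_i .$$

The distribution $\mathcal D_\omega$ has two kinds of inputs.

- The *common* inputs $Re_i$ have label $s_i$ and probability $(1-\epsilon)/n$ each.
- The *rare* inputs are the $u_{y,c}$ and their *leaders* $\Lambda^{k+1-c}u_{y,c}$. They have label $y$ and probability $\epsilon/(4k)$ each.

The group $G_{y,c}$ consists of $u_{y,c}$ and its leader. The group $G_{y,1}$ also contains the common inputs with label $y$. Define
$$f_\omega(x)=\sum_{y=\pm1}y\sum_{c=1}^k\frac{[\langle u_{y,c},x\rangle]_+}{\|u_{y,c}\|^2}.$$

We have $u_{y,c}=b_{y,c}+O(\beta)$, and $\langle u_{y,c},u_{y,c'}\rangle=-2\beta+O(\beta^2)$ for $c\ne c'$. The implied constants depend only on $k$ and $M$. Also, $\langle u_{y,c},Re_i\rangle$ equals $\rho_c$ if $s_i=y$ and $0$ otherwise. We take $\beta$ sufficiently small, independently of $n$. Then the following hold.

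**(P1)** The input space is an orthogonal sum $V_+\oplus V_-$, and inputs with label $y$ lie in $V_y$.

**(P2)** Two inputs with the same label have a nonnegative inner product if they are in the same group, and a negative one otherwise. Every non-leader $x$ with label $y$ satisfies $1/2\le\|x\|\le R$ and $|\langle u_{y,c},x\rangle|\ge\beta$ for all $c$.

**(P3)** $yf_\omega(u_{y,c})=1$ and $f_\omega(Re_i)=M's_i$, where $M'=2M/\|u_{y,1}\|^2>M$ does not depend on $y$ or $\omega$.

**(P4)** If $\omega'=(\phi',s')$ and $\phi'\ne\phi$, then $yf_{\omega'}(u_{y,c})>M$. This follows from (4).

Call a sample and an initialization *typical* if they meet three conditions:

- Every rare input has frequency at least $\epsilon/(8k)$.
- No $\langle w_j(0),x\rangle$ is zero.
- For each $(y,c)$, some unit of sign $y$ is initially active on $u_{y,c}$ and inactive on all $u_{y,c'}$ with $c'<c$.

The $u_{y,c}$ are nearly orthonormal, so a given unit meets the last condition for a given $(y,c)$ with probability at least $2^{-k-2}$. By a Chernoff bound, the probability of not being typical is at most
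$$4ke^{-\epsilon m/(32k)}+2k(1-2^{-k-2})^H\le\frac{\epsilon}{4(K+1)}, \tag{5}$$
where the inequality defines our choice of $m_0$ and $H_0$.

**Lemma 5.** *There is $\delta_0>0$, independent of $H$, $m$, $\alpha$ and $\omega$, such that for $\delta\le\delta_0$, in the typical case, gradient flow converges and $f_{\bar\theta}=f_\omega$.*

**Lemma 6.** *In the typical case, every minimum-norm network outputs $0$ on every common input outside the sample.*

## 3.2 Proofs

### Proof of Lemma 5

In this proof the groups are restricted to the sample. Say that a unit of sign $y$ is *committed* to $G_{y,c}$ if it is inactive on all other groups with label $y$. By (P1), the $V_y$ component of its velocity then lies in the cone generated by $G_{y,c}$. By (P2), its inner products with $G_{y,c}$ are nondecreasing, and those with the other groups of label $y$ are nonincreasing. A committed unit therefore stays committed forever.

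*Every unit commits.* Apply Lemma 2 with $X=\Lambda^kR$ and $T=2R$. On $[0,t_0]$ every leader has $r_x\ge\epsilon/(32k)$. Consider a unit $(a,w)$ of sign $y$. If it is initially inactive on all $u_{y,c}$, it is already committed to $G_{y,1}$. Otherwise, let $c$ be the first index on which it is active.

As long as the unit is active on $u_{y,c}$ and inactive on the earlier indices, the leader of $G_{y,c}$ acts on it. Every other input of label $y$ that acts on it has norm at most $\Lambda^{k-c}R$. So for each non-leader $x$ of label $y$,
$$\frac d{dt}\langle w,x\rangle=|a|\big(r_{\rm leader}\Lambda^{k+1-c}\langle u_{y,c},x\rangle+E_x\big),\qquad|E_x|\le\Lambda^{k-c}R^2.$$
By (P2) and the choice of $\Lambda$, the first term in the parentheses has magnitude at least $2\Lambda^{k-c}R^2$. The derivative is therefore at least $|a|$ for $x\in G_{y,c}$, and at most $-|a|$ for the other groups. In particular, the assumed activation conditions persist on $[0,t_0]$.

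Lemma 2(b) gives $\tau(t_0)\ge2R\|w(0)\|$, while $|\langle w(0),x\rangle|\le R\|w(0)\|$. Hence at time $t_0$ the unit is committed to $G_{y,c}$ and active on all of it.

*The flow converges.* By typicality, every group has a unit of the kind just described. For $x$ in that group, $\langle w,x/\|x\|\rangle$ is positive and has derivative at least $r_x|a|/2$ from $t_0$ on. Lemma 3 shows that $t_1<\infty$, so Theorem 1 applies.

*The limit.* Let unit $j$ be committed to $G=G_{y,c}$. The $V_y$ component of $w_j(t)-w_j(t_0)$ lies in the closed cone generated by $G$. Since $\gamma(\theta(t))\to\infty$, so does the $V_y$ component of $\bar w_j$. By (3), the remaining component $w^\perp$ of $\bar w_j$ satisfies
$$\|w^\perp\|^2=-|\bar a_j|\sum_{x:\,y_x=-y}\lambda_x[\langle\bar w_j,x\rangle]_+\le0.$$
Thus $\bar w_j$ lies in the cone. If it is nonzero, (P2) makes it inactive on the other groups of label $y$, and (3) reduces to $\bar w_j=|\bar a_j|\sum_{x\in G}\lambda_x\bar\sigma_{jx}x$.

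Let $v=\sum_j|\bar a_j|\bar w_j$, summed over the units committed to $G$. For $x\in G$ we have $yf_{\bar\theta}(x)=\langle v,x\rangle\ge1$, and $v$ is a nonnegative combination of points at which equality holds. These are the optimality conditions for the convex problem of minimizing $\|v\|$ subject to $\langle v,x\rangle\ge1$ on $G$.

By (P3), the unique solution of that problem is $u_{y,c}/\|u_{y,c}\|^2$, and only the constraint of $u_{y,c}$ is tight. All other multipliers in $G$ therefore vanish. So every $\bar w_j$ committed to $G$ is a nonnegative multiple of $u_{y,c}$. Summing over the groups gives $f_{\bar\theta}=f_\omega$. ∎

### Proof of Lemma 6

Fix $y$. Let $P$ be the set of distinct non-leader training inputs with label $y$, and let $m_y\le n/2$ be the number of common inputs in $P$. We look for a vector $v_y=\sum_{x\in P}\pi_xx$ with $\langle v_y,x\rangle=1$ on $P$. Give $u_{y,c}$ the coefficient $\pi_c$, and each common input the coefficient $\xi/R^2$. It suffices to solve
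$$\sum_{c'}\pi_{c'}\langle u_{y,c},u_{y,c'}\rangle+\frac{m_y}{R^2}\rho_c\,\xi=1\quad(c\le k),\qquad \xi+\sum_c\rho_c\pi_c=1 .$$
Since $m_y/R^2\le\beta^2$, this is an $O(\beta)$ perturbation of a nonsingular system. Its solution is $\pi_c=1+O(\beta)$ and $\xi=3/2+O(\beta)$.

Deleting any nonempty set $U\subseteq P$ from the sum makes $v_y$ strictly shorter. To see this, put $d=\sum_{x\in U}\pi_xx$, so that
$$\|v_y-d\|^2=\|v_y\|^2-2\sum_{x\in U}\pi_x+\|d\|^2 .$$
If $U$ contains only common inputs, then $\|d\|^2=\xi\sum_U\pi_x$ and $\xi<2$. If $U$ contains $q\ge1$ rare inputs, then $\|d\|^2$ and $\sum_U\pi_x$ are both $q+O(\beta)$. The claim follows in both cases.

Now take any network with $\gamma\ge1$, and let $P_j\subseteq P$ be the set on which unit $j$ is active. Summing over the units of sign $y$,
$$\|v_y\|^2=\sum_{x\in P}\pi_x\le\sum_j|a_j|\Big\langle w_j,\sum_{x\in P_j}\pi_xx\Big\rangle\le\|v_y\|\sum_j|a_j|\|w_j\| .$$
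Hence $\nu\ge\|v_+\|+\|v_-\|$. Equality forces every contributing unit of sign $y$ to point along $v_y$, and the network to compute $[\langle v_+,x\rangle]_+-[\langle v_-,x\rangle]_+$. This network is feasible by (P1), so every minimum-norm network computes it.

If $Re_i$ is not in the sample and $s_i=y$, then $\langle v_y,Re_i\rangle=1-\xi<0$ and $\langle v_{-y},Re_i\rangle=0$. The output is therefore $0$. ∎

### Proof of Theorem 4

Part (i) follows from (5), (P3) and the two lemmas.

For part (ii), draw $\omega_0$ uniformly, and then draw a sample from $\mathcal D_{\omega_0}$ and an initialization. Let $\mathcal V$ record the initialization and, for each example, the following: its index $i$ and label if it is common, and otherwise its pair $(y,c)$ and whether it is a leader. Then $\mathcal V$ determines the Gram matrix and all other side information allowed to the measure. By (P3), it also determines the margin vector $\Gamma$ of $f_{\omega_0}$ on the sample. So we may write the measure as $\mu(\theta,\text{margins},\mathcal V)$.

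Given $\mathcal V$, the index $\phi_0$ is uniform, and $s_0$ is independently uniform among the balanced vectors that agree with the observed labels. Draw $\omega_1,\dots,\omega_K$ independently from this conditional law. Each pair $(\omega_q,\mathcal V)$ specifies a training run, and each of these runs has the same law as the original one.

If run $q$ is typical, let $\bar\theta_q$ be its limit and put $Z_q=\mu(\bar\theta_q,\Gamma,\mathcal V)$. Otherwise put $Z_q=0$. Each of the following four events has probability at most $\epsilon/4$.

1. *Some run is not typical.* This is (5) and a union bound.
2. *$Z_0<Z_q$ for all $q\ge1$.* The $Z_q$ are exchangeable, so the probability is at most $1/(K+1)$.
3. *$\phi_q=\phi_0$ for some $q\ge1$.* The probability is at most $K/N$.
4. *Some $s_q$ with $q\ge1$ differs from $s_0$ in fewer than $(1-\epsilon)n/2$ places.* Given $\mathcal V$ and $s_0$, the number of differences is twice a hypergeometric variable with mean at least $(n/2-m)^2/n\ge n/4-\epsilon n/8$ and variance at most $n/8$. By Chebyshev's inequality the probability is at most $8K/(\epsilon^2n)$, which is small enough for large $n$.

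Suppose none of these events occurs. Choose $q\ge1$ with $Z_q\le Z_0$, and let $\theta'=\bar\theta_q$. By Lemma 5 it computes $f_{\omega_q}$. On the common examples of the original sample, its margins equal those of $\bar\theta_0$ and exceed $M$, by (P3). On the rare examples they are more than $M$ times those of $\bar\theta_0$, by (P4).

Monotonicity in the margins now gives $\mu_S(\theta')\le Z_q\le Z_0=\mu_S(\bar\theta_0)$. So $\theta'$ is a competitor with $\gamma(\theta')\ge M$. By (P3), its test error is at least $(1-\epsilon)^2/2\ge1/2-\epsilon$.

The conclusion thus holds with probability at least $1-\epsilon$ for a uniform $\omega_0$, and hence for some fixed $\omega$. ∎

# 4 Low Norm without Generalization: Units That Never Split

We now turn to the second part of the proposal, that wide networks learn whatever has small norm. Let $p_1,p_2,e_1,\dots,e_n$ be orthonormal, and put
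$$p_0=p_1+p_2-2\sum_{i=1}^ne_i,\qquad h_i=\frac1{50}(p_1+p_2+e_i).$$
Under $\mathcal D$, each of $p_0,p_1,p_2$ has probability $1/6$ and label $+1$. Each $h_i$ has probability $1/(2n)$ and label $-1$. The four-unit network
$$f^*(x)=26\,|\langle p_1-p_2,x\rangle|-25\,[\langle p_1+p_2,x\rangle]_++27\Big[-n^{-1/2}\sum_i\langle e_i,x\rangle\Big]_+$$
has norm at most $136$, and $yf^*(x)\ge\max\{1,\|x\|\}$ on the support of $\mathcal D$.

**Theorem 7.** *There is an absolute constant $C_0$, and for every $n$ there is $\delta_0>0$, with the following property. Let $\epsilon\in(0,1/2)$, $C_0\log(1/\epsilon)\le m\le n$, $H\ge C_0\log(m/\epsilon)$ and $\delta\le\delta_0$. With probability at least $1-\epsilon$:*

*(i) Every minimum-norm network has test error at most $15/n$.*

*(ii) Gradient flow converges, and its limit misclassifies every negative input outside the sample. In particular, $L(\bar\theta)\ge\frac12(1-m/n)$.*

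*(iii) Let $m'$ be the number of distinct negative training inputs. After a time that does not depend on $H$, the flow always satisfies $\gamma/\nu\le1/(52\sqrt{m'})$.*

The best normalized margin is at least $1/136$, so part (iii) shows that gradient flow misses it by a factor of at least $\sqrt{m'}/3$. The bound is uniform in time and width, and so it holds whichever is sent to infinity first. The global margin maximization proved in [5] for smooth units therefore does not extend to ReLU units on finite samples, even up to a constant factor.

**Proof sketch.** To separate $p_1$ and $p_2$ from $p_1+p_2$, the network needs a positive unit that is active on only one of them. Early in training, $p_0$ makes every relevant positive unit active on both. A monotone quantity then keeps these units nearly parallel forever. The network can still fit each $h_i$, but only through its private coordinate $e_i$.

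## 4.1 Proofs

For linear networks, $a_ja_{j'}-\langle w_j,w_{j'}\rangle$ is conserved [18]. For ReLU networks we use a one-sided version.

**Lemma 8.** *While two positive units $j,j'$ are both active on all positive training inputs, the quantity $\|w_j-w_{j'}\|^2-(a_j-a_{j'})^2$ is nonincreasing.*

*Proof.* The quantity differs by a constant from $2(a_ja_{j'}-\langle w_j,w_{j'}\rangle)$. By (1),
$$\frac d{dt}\big(a_ja_{j'}-\langle w_j,w_{j'}\rangle\big)=\sum_xr_xy_x(\sigma_{jx}-\sigma_{j'x})\big(a_{j'}\langle w_j,x\rangle-a_j\langle w_{j'},x\rangle\big).$$
Positive inputs contribute zero. If $\sigma_{jx}>\sigma_{j'x}$, then $\langle w_j,x\rangle\ge0\ge\langle w_{j'},x\rangle$, and symmetrically. So the product of the last two factors is always nonnegative, and negative inputs contribute at most zero. ∎

### Proof of Theorem 7

For a unit $(a,w)$, write $z_c=\langle w,p_c\rangle$. Let $r_c$ and $\sigma_c$ be the quantities in (1) for $x=p_c$. Put $X=\|p_0\|=\sqrt{2+4n}$. Note that $\langle p_0,p_1\rangle=\langle p_0,p_2\rangle=1$ and $\langle p_0,h_i\rangle=0$.

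*Step 1: the good event.* Call a positive unit *live* if some $z_c$ is initially positive. Call a negative unit a *guard* of $h_i$ if initially
$$z_1>0,\qquad z_2>0,\qquad z_0<0,\qquad\langle w,e_i\rangle\ge\|w\|/\sqrt{8n}.$$
A unit is live with probability at least $1/4$. It is a guard of $h_i$ with probability more than $10^{-3}$. To check this, write the direction of $w$ as that of a standard Gaussian vector $g$. It suffices that $a<0$, that $g_{p_1},g_{p_2}\in(0,1)$ and $g_{e_i}\in(1,2)$, and that the remaining coordinates have nonnegative sum and squared norm at most $2n$.

For $C_0$ large, Chernoff bounds give the following with probability at least $1-\epsilon$:

- Each $p_c$ has frequency at least $1/7$, and $m'\ge30$.
- There are at least $H/2000$ live units, and each $h_i$ in the sample has at least $H/2000$ guards.
- No $z_c$ is initially zero.

We work on this event. Whenever $f_\theta(p_c)\le1$, we have
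$$r_c-\frac1{50}\ge\frac1{7(1+e)}-\frac1{50}>\frac1{60}. \tag{6}$$

*Step 2: live units become active on all positive inputs.* For a positive unit, (1) gives
$$\dot z_0=a\,(X^2r_0\sigma_0+r_1\sigma_1+r_2\sigma_2),\qquad \dot z_c=a\,(r_0\sigma_0+r_c\sigma_c-\chi)\quad(c=1,2), \tag{7}$$
where $0\le\chi\le1/50$ is the contribution of the negative inputs. A positive unit that is not live keeps all three $z_c$ negative forever.

Apply Lemma 2 with $T=200X$, so that (6) holds on $[0,t_0]$. Consider a live unit during this interval. Its initially positive $z_c$ grows at rate at least $a/60$, and so does $z_0$. Hence $z_0>0$ once $\tau>60X\|w(0)\|$. Until then $z_1$ and $z_2$ fall at rate at most $a/50$, and afterwards they grow at rate at least $a/60$.

By Lemma 2(b), $\tau(t_0)\ge200X\|w(0)\|$. So at time $t_0$,
$$z_1,z_2\ge\Big(-1-\frac{60X}{50}+\frac{140X}{60}\Big)\|w(0)\|>0,\qquad z_0\ge X\|w(0)\|.$$
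Since $z_0$ never decreases, every live unit satisfies
$$\|w\|\ge z_0/X\ge\delta/\sqrt H\qquad\text{for all }t\ge t_0. \tag{8}$$
Let $t^*\in(t_0,\infty]$ be the first later time at which a live unit has $z_1=0$ or $z_2=0$.

*Step 3: the time to fit the data.* For a negative unit, $z_0$ is nonincreasing, so a guard is never active on $p_0$. Its $z_1$ and $z_2$ then have nonnegative derivative whenever they are negative, so they stay nonnegative. Its coordinate $\langle w,e_i\rangle$ is nondecreasing. A guard of $h_i$ is therefore always active on $h_i$, and
$$\frac d{dt}\langle w,e_i\rangle=\frac{r_{h_i}|a|}{50}.$$
On $[t_0,t^*]$, (7) gives $\dot z_0\ge r_ca$ for every live unit and each $c\in\{0,1,2\}$.

Apply Lemma 3, using the guards with $v_{h_i}=e_i$ and the live units with $v_{p_c}=p_0/X$. We may take $\kappa=1/(50X)$ and $\eta=\delta^2/(16000n)$. Since $m\le n$ and $t_0\le61X^2T$, for $\delta\le1/2$ we obtain
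$$\min\{t^*,t_1\}\le T_1:=C_1\log(1/\delta), \tag{9}$$
where $C_1$ depends only on $n$.

*Step 4: $t^*=\infty$.* Suppose instead that at time $t^*$ a live unit $j$ has $\langle w_j,p_c\rangle=0$, where $c\in\{1,2\}$. Let $F=f_{\theta(t^*)}(p_c)$. If $F<1$, then by (6) and (7) this inner product was positive and increasing just before $t^*$, which is impossible. So $F\ge1$. Moreover,
$$\|\theta(t^*)\|^2\le(4+4T_1)F. \tag{10}$$
If $t^*\le t_1$, this follows from (2) and (9). If $t^*>t_1$, Theorem 1 gives $F\ge\ell^{-1}(m\mathcal L)\ge\|\theta(t^*)\|^2/\|\theta(t_1)\|^2$, and we again use (2) and (9).

Let $j'$ be any live unit. All positive units have the same value of $a^2-\|w\|^2\ge0$, so $|a_j-a_{j'}|\le\big|\|w_j\|-\|w_{j'}\|\big|$. Write $\hat w=w/\|w\|$. Lemmas 8 and 2(a) give, at time $t^*$,
$$\|w_j\|\|w_{j'}\|\,\|\hat w_j-\hat w_{j'}\|^2=\|w_j-w_{j'}\|^2-(\|w_j\|-\|w_{j'}\|)^2\le\frac{4C^2\delta^2}{H}.$$
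Since $\hat w_j$ is orthogonal to the unit vector $p_c$, this and (8) imply
$$\langle w_{j'},p_c\rangle^2\le\|w_{j'}\|^2\,\|\hat w_j-\hat w_{j'}\|^2\le\frac{4C^2\delta\,a_{j'}}{\sqrt H}.$$

Only live units contribute positively to $F$. By Hölder's inequality,
$$F\le2C\sqrt\delta\,H^{-1/4}\sum_{j'\text{ live}}a_{j'}^{3/2}\le2C\sqrt\delta\,\|\theta(t^*)\|^{3/2}.$$
The width has cancelled. Combining this with (10),
$$1\le F^{1/4}\le2C\sqrt\delta\,\big(4+4C_1\log(1/\delta)\big)^{3/4}.$$
This is false for all $\delta$ below some $\delta_0$ that depends only on $n$. Hence $t^*=\infty$. By (9), $t_1<\infty$ and the flow converges.

*Step 5: parts (ii) and (iii).* After $t_0$, no positive unit has $z_1$ and $z_2$ of opposite signs, so each satisfies $[z_1+z_2]_+=[z_1]_++[z_2]_+$. Each negative unit satisfies $[z_1+z_2]_+\le[z_1]_++[z_2]_+$. Therefore
$$f_\theta(p_1+p_2)\ge f_\theta(p_1)+f_\theta(p_2)\ge2\gamma(\theta), \tag{11}$$
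and the same holds for $\bar\theta$.

Every training input satisfies $\langle y_xx,e_i\rangle\le0$. By (3), $\bar a_j\langle\bar w_j,e_i\rangle\le0$, so $f_{\bar\theta}$ is nonincreasing along each $e_i$. Hence $f_{\bar\theta}(p_0)\ge f_{\bar\theta}(p_1+p_2)\ge2$, and $\lambda_{p_0}=0$.

If $h_i$ is not in the sample, (3) now gives $\langle\bar w_j,e_i\rangle=0$ for all $j$. Thus $f_{\bar\theta}(h_i)=f_{\bar\theta}(p_1+p_2)/50>0$. This proves (ii).

For any network, put $d_i=\sum_j|a_j||\langle w_j,e_i\rangle|$. Then $\sum_id_i^2\le\nu^2$ and $|50f_\theta(h_i)-f_\theta(p_1+p_2)|\le d_i$. Choosing the sampled $h_i$ with the smallest $d_i$ gives
$$f_\theta(p_1+p_2)\le-50\gamma+\nu/\sqrt{m'}. \tag{12}$$
Together, (11) and (12) prove (iii).

*Step 6: part (i).* A minimum-norm network has $\gamma\ge1$ and $\nu\le136$. Since $m'\ge30$, (12) gives $f_\theta(p_1+p_2)\le-25$. Such a network can misclassify $h_i$ only if $d_i\ge25$, which holds for at most $136^2/25^2<30$ indices. It classifies the three positive inputs correctly, so its test error is at most $15/n$. ∎

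# Conclusion

We showed that, for two-layer ReLU networks of any sufficiently large width, gradient flow can generalize when no measure of the weights and margins explains it, and can fail to generalize when a target of constant norm is available. In both constructions, examples that are not support vectors of the limit determine which KKT point is reached. The leaders in Section 3 and the point $p_0$ in Section 4 fix the activation patterns early in training, and have multiplier zero at the end.

Our distributions are constructed, and our analysis concerns gradient flow from a small initialization. The results do not say that norms are uninformative on natural data. They show that a norm-based theory of generalization needs assumptions on the data beyond the existence of a low-norm target, and that replacing the norm by another measure of the weights does not remove this need.
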